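# SEMISTOCHASTIC DECOMPOSITION WITHOUT EQUICONTINUITY: THE SHARP BATCH SIZE FOR CONCAVE PROBLEMS

Claude

*Autonomous unpublished manuscript*

We study the semistochastic decomposition scheme for $\sup_{x\in X}\inf_{y\in Y}S(x,y)$, where $X\subset\mathbb R^d$ is closed and convex, $d\ge2$, and $S$ is concave and upper semicontinuous in $x$. Master problems are assumed solvable and are solved exactly, with least-norm tie-breaking. In place of equicontinuity we assume that, for each subproblem, a random point is $\varepsilon$-optimal with probability at least $p$. Let $b$ random points be added per iteration. If $b\ge d$, the scheme is finite with probability 1, and its worst-case expected number of iterations lies between $1/\beta$ and $2/\beta$, where $\beta=\mathsf P\{\mathrm{Bin}(b,p)\ge d\}$. If $b<d$, as in the original scheme with $b=1$, it can run forever with probability arbitrarily close to 1. Random points alone solve the same problems after at most $(d+1)/p$ draws on average.

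## 1. INTRODUCTION

The exchange method of Blankenship and Falk [2] treats the problem

$$s^*=\sup_{x\in X}\inf_{y\in Y}S(x,y)\tag{1}$$

by replacing $Y$ with a finite set, which is enlarged by a worst-case point in each iteration. Tran Quoc Chien [1] added one random point per iteration. He proved finiteness with probability 1 when $Y$ is bounded, the sampling law has full support, and the functions $S(x,\cdot)$ are uniformly equicontinuous. Under these hypotheses, however, the worst-case points are uniformly separated, so the method stops without any sampling (compare the packing argument in [3]). The random points can matter for finiteness only if the hypotheses are weakened.

For concave problems, the scenario approach [4, 5] suggests how to weaken them. Suppose that a random point is $\varepsilon$-optimal for each subproblem with probability at least $p$. This is the level-set condition of [6, 7], and it follows from the hypotheses of [1]. Sampling alone then needs at most $(d+1)/p$ points on average. The semistochastic scheme keeps all its random points and adds only valid constraints, so one might expect it to inherit this guarantee.

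We show that it does not, and we determine what remains. Applying the bound of Campi and Garatti [5] to the latest batch of $b$ points gives finiteness for $b\ge d+1$. Theorem 1 lowers this to $b\ge d$. Theorem 2 shows that, for $d\ge2$, neither this threshold nor the accompanying iteration bound can be essentially improved. For fixed $b\ge d\ge 2$ and $p\to0$, the worst-case expected number of iterations is asymptotic to $1/\bigl(\binom bd p^d\bigr)$. Adding the worst-case points can thus raise the cost from order $1/p$ to order $1/p^d$, or destroy finiteness.

The closest earlier work known to us is in learning theory. Larsen, Pabbaraju and Shetty [8] show that correctly labelled points, chosen by an adversary who sees the sample, spoil the guarantees of optimal classifiers. In our example there is no adversary: the added points are the unique exact solutions of the subproblems of one fixed concave problem.

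The example borrows two ideas. Steep cuts on disjoint caps of a convex body come from Feldman [9]. Iterates that encode the sample appear in high-dimensional lower bounds for gradient descent [10]. The upper bound adapts the moment method of [5, 11] and the padding of support sets used in [12].

## 2. THE SCHEME AND THE HYPOTHESES

Let $Y\subset\mathbb R^r$ be a Borel set and $\mu$ a probability measure on $Y$. We consider the scheme of [1] with exact master solutions and $b$ random points per iteration.

*Initiation:* Fix $\varepsilon>0$, an integer $b\ge1$ and a finite nonempty set $Y_0\subset Y$.

*Iteration* $k=0,1,2,\dots$

(i) Let $x_k$ be the solution of least norm of the master problem
$$s'_k=\max_{x\in X}\min_{y\in Y_k}S(x,y).$$

(ii) Put $s''_k=\inf_{y\in Y}S(x_k,y)$ and find $y_k\in Y$ with $S(x_k,y_k)\le s''_k+\varepsilon$. Stop if
$$s'_k-S(x_k,y_k)\le\varepsilon.\tag{2}$$
Otherwise draw $b$ new independent points with law $\mu$, called *batch* $k+1$. Form $Y_{k+1}$ by adding them and $y_k$ to $Y_k$.

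Let $T$ be the index of the iteration at which the scheme stops, with $T=\infty$ if there is none. The point $y_k$ may be any measurable function of the past that satisfies the stated inequality. In our examples the subproblems are solved exactly.

We use two hypotheses.

**(A)** The set $X\subset\mathbb R^d$ is nonempty, closed and convex. The function $S$ is real-valued and Borel, and each $S(\cdot,y)$ is concave and upper semicontinuous. The master problem has a solution for every finite set containing $Y_0$.

**(B)** The problem is $(\varepsilon,p)$*-thick*, where $0<p<1$:
$$\mu\Bigl\{y:\ S(x,y)\le\inf_{y'\in Y}S(x,y')+\varepsilon\Bigr\}\ge p\qquad\forall x\in X.$$

The last requirement in (A) is automatic for compact $X$. All measures are completed, so the optimal values and unique maximizers used below are measurable [13, 14.34 and 14.37].

**Remark 1.** The hypotheses of [1] imply (B) for every $\varepsilon>0$, with some $p>0$. Indeed, the set in (B) contains a ball of $Y$ of a fixed radius $\delta$, centred at an $\varepsilon/2$-minimizer. That ball contains one of the finitely many balls of radius $\delta/2$ centred at the points of a fixed $\delta/2$-net, and each of these has positive measure.

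Define
$$V_k=\mu\{y:\ S(x_k,y)<s'_k\},\qquad \beta_j(\tau)=\mathsf P\{\mathrm{Bin}(b,\tau)\ge j\}.$$
We call $V_k$ the *violation probability* of the master solution.

**Lemma 1.** Under (B), if $V_k<p$, then (2) holds.

*Proof.* Some $y$ satisfies $s'_k\le S(x_k,y)\le s''_k+\varepsilon$, and $S(x_k,y_k)\ge s''_k$. □

## 3. THE UPPER BOUND

Throughout this section we assume (A). We first work with a perturbed master problem, which is almost surely nondegenerate.

Fix $\gamma>0$. A *marked point* is a pair $\zeta=(y,\theta)\in Y\times[0,1]$. Random marked points are independent, with law $\nu=\mu\otimes\text{Lebesgue}$. For a finite set $F$ with $Y_0\subset F\subset Y$, put
$$f_F(x)=\min_{y\in F}S(x,y)-\gamma\|x\|^2,\qquad g_\zeta(x)=S(x,y)+\gamma^2\theta-\gamma\|x\|^2 .$$

Let $Z$ be a finite family of marked points. The function $\min\{f_F,\ g_\zeta\ (\zeta\in Z)\}$ is strictly concave, upper semicontinuous and bounded above by $\text{const}-\gamma\|x\|^2$. It therefore has a unique maximizer $x_F(Z)$ on $X$, with value $s_F(Z)$. We call this pair the *solution* for $(F,Z)$ and put
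$$V_F(Z)=\nu\{\zeta:\ g_\zeta(x_F(Z))\le s_F(Z)\}.$$
Because the mark $\theta$ is atomless, a strict inequality here gives the same number.

A member $\zeta\in Z$ is *active* if $g_\zeta(x_F(Z))=s_F(Z)$. Let $A(Z)$ denote the family of active members.

**Lemma 2.** The solutions for $(F,Z)$ and $(F,A(Z))$ coincide. For a random family $Z$, the following hold with probability 1:

(a) $|A(Z)|\le d+1$;

(b) if $A(Z)=Z$ and $|Z|=d+1$, the solutions for $(F,Z)$ and $(Y_0,Z)$ coincide.

*Proof.* Write $(x,s)$ for the solution for $(F,Z)$. Suppose that $f_F$ and all active functions exceed $s$ at some $x'\in X$. By concavity, all the functions then exceed $s$ at $x+\lambda(x'-x)$ for small $\lambda>0$, which is impossible. Together with uniqueness, this proves the first assertion.

Suppose that $\zeta$ is active and $s_F(Z\setminus\zeta)=s$. Then $x_F(Z\setminus\zeta)=x$, and hence
$$g_\zeta(x_F(Z\setminus\zeta))=s_F(Z\setminus\zeta).$$
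Given all the other variables, this equation fixes the mark of $\zeta$, so it has probability 0. Thus, almost surely, removing any active member raises the value.

The convex sets $\{f_F>s\}$ and $\{g_\zeta>s\}$, $\zeta\in Z$, have no common point in $X$. By Helly's theorem, some subfamily of at most $d+1$ of them has no common point. This subfamily must contain the set of each active $\zeta$, since otherwise $x_F(Z\setminus\zeta)$ would be a common point. This proves (a).

In case (b), the subfamily consists exactly of the sets $\{g_\zeta>s\}$. Hence $\min_{\zeta\in Z}g_\zeta\le s$ on $X$, and $s_{Y_0}(Z)\le s$. Since $f_{Y_0}\ge f_F$, the value $s$ is attained at $x$. □

For a random family $I$ of $d+1$ marked points, define a measure on $[0,1]$ by
$$\pi_F(\,\cdot\,)=\frac1{d+1}\,\mathsf P\{A(I)=I,\ V_F(I)\in\cdot\,\}.$$

**Lemma 3.** (a) For every continuous $G\ge0$,
$$\int G\,\mathrm d\pi_F\le\int_0^1G(\tau)\tau^d\,\mathrm d\tau .$$

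(b) Let $Z$ be a random family of $b\ge d$ marked points, and let $\chi\in C^1[0,1]$ be nonincreasing with $\chi(1)=0$. Then
$$\mathsf E\,\chi(V_F(Z))\ge\int_0^1|\chi'|\,\beta_d\,\mathrm d\tau-\binom bd\int|\chi'(\tau)|(1-\tau)^{b-d}\,\mathrm d\pi_F(\tau).$$

*Proof.* We ignore null events. For a family $Z$ with at least $d$ members, define its *kernel* $K(Z)$ as follows. If $|A(Z)|=d+1$, put $K(Z)=A(Z)$. Otherwise complete $A(Z)$ to a family of size $d$ by adding the inactive members with the smallest marks.

Let $K(I)=I$. Say that $I$ *accepts* $\zeta$ if $g_\zeta(x_F(I))>s_F(I)$ and the mark of $\zeta$ exceeds all marks in $I\setminus A(I)$. Let $W(I)$ be the $\nu$-measure of the points not accepted by $I$. Then $W(I)\ge V_F(I)$, with equality when $|I|=d+1$.

For $I\subset Z$, we have $K(Z)=I$ if and only if $K(I)=I$ and $I$ accepts every member of $Z\setminus I$. Indeed, by Lemma 2 each of these conditions implies that $I$ and $Z$ have the same solution and the same active members. What remains is the comparison of marks.

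Every family $I$ of size $d$ is its own kernel. Let $\lambda_F$ be the law of $W(I)$ for a random family of this size. Summing over the possible kernels of a random family of size $d+j$ gives
$$1=\binom{d+j}{d}\Bigl[\int(1-\tau)^j\,\mathrm d\lambda_F+\int j(1-\tau)^{j-1}\,\mathrm d\pi_F\Bigr],\qquad j=0,1,\dots,$$
where the last integral is 0 for $j=0$. We also have
$$\binom{d+j}{d}^{-1}=d\int_0^1(1-\tau)^j\tau^{d-1}\,\mathrm d\tau .$$
Consequently
$$\int\varphi\,\mathrm d\lambda_F-\int\varphi'\,\mathrm d\pi_F=d\int_0^1\varphi(\tau)\tau^{d-1}\,\mathrm d\tau\tag{3}$$
for every polynomial $\varphi$, and by approximation for every $\varphi\in C^1[0,1]$.

For (a), take $\varphi(\tau)=\int_\tau^1G$ in (3), discard the nonnegative first term, and integrate by parts.

For (b), the same sum over kernels gives
$$\mathsf E\,\chi(V_F(Z))\ge\mathsf E\,\chi(W(K(Z)))=\binom bd\Bigl[\int\chi\,(1-\tau)^{b-d}\,\mathrm d\lambda_F+\int\chi\,(b-d)(1-\tau)^{b-d-1}\,\mathrm d\pi_F\Bigr].$$
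By (3) with $\varphi=\chi\,(1-\tau)^{b-d}$, the bracket equals
$$d\int_0^1\chi\,(1-\tau)^{b-d}\tau^{d-1}\,\mathrm d\tau-\int|\chi'|(1-\tau)^{b-d}\,\mathrm d\pi_F .$$
Finally, $\beta_d'(\tau)=d\binom bd\tau^{d-1}(1-\tau)^{b-d}$ and $\int\chi\beta_d'=\int|\chi'|\beta_d$. □

We now return to the unperturbed problem. In the next lemma the set $F$ may depend arbitrarily on the random points it contains.

**Lemma 4.** Let $b\ge d$. Let $F\supset Y_0$ be a random finite subset of $Y$ containing $n$ independent points with law $\mu$, and let $E$ be an event. Add to $F$ a batch of $b$ points independent of $(F,E)$. Let $V$ be the violation probability of the resulting least-norm master solution. Then
$$\mathsf P(E\cap\{V<p\})\ge\beta_d(p)\,\mathsf P(E)-\binom bd p^d(1-p)^{b-d+n}.\tag{4}$$

*Proof.* Let $I$ be an independent random family of $d+1$ marked points, and let $(x,s)$ be the solution for $(Y_0,I)$.

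Suppose that all members of $I$ are active for $F$. By Lemma 2(b), $(x,s)$ is also the solution for $(F,I)$. So all members of $I$ are active for $Y_0$, and $V_F(I)=V_{Y_0}(I)$. Moreover $f_F(x)\ge s$, so each of the $n$ random points $v$ in $F$ satisfies
$$S(x,v)-\gamma\|x\|^2\ge s.$$
Given $I$, this last event has probability at most $(1-V_{Y_0}(I))^n$, because the marks are nonnegative. With Lemma 3(a) we obtain, for continuous $G\ge0$,
$$\mathsf E\int G\,\mathrm d\pi_F\le\int G\,(1-\tau)^n\,\mathrm d\pi_{Y_0}\le\int_0^1G\,(1-\tau)^n\tau^d\,\mathrm d\tau .\tag{5}$$

Let $0<p'<p$. Choose a nonincreasing $\chi\in C^1[0,1]$ equal to 1 on $[0,p']$ and to 0 on $[p,1]$. Give the batch independent marks and call the resulting family $Z$. Apply Lemma 3(b) conditionally on $(F,E)$, and then use (5). This yields
$$\mathsf E\bigl[1_E\,\chi(V_F(Z))\bigr]\ge\int_0^1|\chi'(\tau)|\Bigl[\beta_d(\tau)\mathsf P(E)-\binom bd\tau^d(1-\tau)^{b-d+n}\Bigr]\mathrm d\tau .\tag{6}$$

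It remains to let $\gamma\to0$. Let $f$ be the unperturbed master objective, $\bar x$ its least-norm maximizer and $\bar s=f(\bar x)$. Write $(x_\gamma,s_\gamma)$ for the solution for $(F,Z)$. The perturbed objective lies between $f-\gamma\|\cdot\|^2$ and $f-\gamma\|\cdot\|^2+\gamma^2$. Thus
$$\bar s-\gamma\|\bar x\|^2\le s_\gamma\le f(x_\gamma)-\gamma\|x_\gamma\|^2+\gamma^2,\qquad f(x_\gamma)\le\bar s .$$
It follows that $\|x_\gamma\|^2\le\|\bar x\|^2+\gamma$, that $f(x_\gamma)\to\bar s$, and that $s_\gamma\to\bar s$. By upper semicontinuity, every cluster point of $x_\gamma$ is a maximizer of least norm. Hence $x_\gamma\to\bar x$.

If $S(\bar x,y)<\bar s$, upper semicontinuity gives $g_{(y,\theta)}(x_\gamma)<s_\gamma$ for all small $\gamma$ and all $\theta$. By Fatou's lemma, $V\le\liminf V_F(Z)$, and so
$$1_{\{V<p\}}\ge\chi(V)\ge\limsup\chi(V_F(Z)).$$
A second application of Fatou's lemma shows that $\mathsf P(E\cap\{V<p\})$ is at least the right side of (6). Since $|\chi'|$ is a probability density on $[p',p]$, letting $p'\to p$ proves (4). □

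**Theorem 1.** Assume (A) and (B), and let $b\ge d$. Then the scheme is finite with probability 1, and
$$\mathsf E\,T\le\frac1{\beta_d(p)}+\frac1{\beta_1(p)}.$$

*Proof.* Continue the scheme formally after it stops, so that every $Y_k$ is defined. For $k\ge1$ apply Lemma 4 with
$$F=Y_{k-1}\cup\{y_{k-1}\},\qquad E=\{T\ge k\},\qquad n=(k-1)b.$$
By Lemma 1 and the inequality $\binom bdp^d(1-p)^{b-d}\le\beta_d(p)$,
$$\mathsf P\{T=k\}\ge\beta_d(p)\bigl[\mathsf P\{T\ge k\}-(1-p)^{(k-1)b}\bigr].$$
Sum over $k\ge1$. The left sides add up to at most 1, while $\sum_k\mathsf P\{T\ge k\}=\mathsf E\,T$ and $\sum_k(1-p)^{(k-1)b}=1/\beta_1(p)$. □

**Remark 2.** For $F=Y_0$, $n=0$ and the sure event $E$, inequality (4) reduces to the bound $\mathsf P\{V<p\}\ge\beta_{d+1}(p)$ of [5]. Consider *pure sampling*, which adds one random point per iteration and never adds $y_k$. Under (A) and (B), its expected number of draws is at most
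$$\sum_{m\ge0}\mathsf P\{\mathrm{Bin}(m,p)\le d\}=\frac{d+1}{p}.$$

## 4. THE LOWER BOUND

Let $d\ge2$. We build a problem in which the position of the master solution records up to $d-1$ new random points. The subproblem then returns a constraint that moves the next master solution to a region where all recorded points are inactive.

Put
$$X=\{x=(u,h)\in\mathbb R^{d-1}\times\mathbb R:\ \|u\|^2\le h\le1\}.$$
For $a\in\mathbb R^{d-1}$ with $\|a\|\le1$, write $\hat a=(a,\|a\|^2)\in X$ and define the affine function
$$D_a(x)=h-2\langle a,u\rangle+\|a\|^2=\|u-a\|^2+(h-\|u\|^2).$$
On $X$ we have $\|u-a\|^2\le D_a(x)\le4$.

**Lemma 5.** Let $B$ be an open ball with centre $a$ and radius $\rho$, contained in the unit ball of $\mathbb R^{d-1}$. Let $m\ge1$, $0<t\le\frac12$ and $\ell=t(2-D_a/4)$. There are continuous concave functions $w_1,\dots,w_m$ on $X$, and distinct points $a_J\in B$ indexed by the sets $J\subset\{1,\dots,m\}$ with $|J|\le d-1$, such that:

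(a) $w_j\ge D_a/\rho^2$; in particular $w_j\ge0$, and $w_j(x)\ge1$ whenever $u\notin B$;

(b) $\hat a_J$ is the unique maximizer of $\min\{\ell,\ w_j\ (j\in J)\}$ on $X$, and the maximum is $\ell(\hat a_J)$.

*Proof.* Put $n_j=(1,j,\dots,j^{d-2})$ and $\alpha_j(z)=\langle n_j,z\rangle-c_j$ for $z\in\mathbb R^{d-1}$. Any $d-1$ or fewer of the vectors $n_j$ are linearly independent.

Let $z_J^0$ be the least-norm solution of the equations $\alpha_j(z)=0$, $j\in J$. It depends linearly on $(c_j)_{j\in J}$. For $i\notin J$, the condition $\alpha_i(z^0_J)=0$ therefore defines a hyperplane in the space of vectors $c$. Choose $c$ outside these finitely many hyperplanes. Then $z_J^0$ determines $J$, so the points $z^0_J$ are distinct.

For $M>0$, let $\Gamma_J$ be the minimum of
$$\Phi_J(z)=\max\{\|z\|^2,\ M|\alpha_j(z)|\ (j\in J)\}.$$
Every minimizer satisfies $\|z\|^2=\Gamma_J$, since otherwise a short step towards $z^0_J$ would lower $\Phi_J$. The set of minimizers is convex and lies on a sphere, so it is a single point $z_J$.

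From $\Gamma_J\le\|z_J^0\|^2$ we get $\|z_J\|\le\|z_J^0\|$ and $|\alpha_j(z_J)|\le\|z_J^0\|^2/M$ for $j\in J$. Hence $z_J\to z_J^0$ as $M\to\infty$. Fix $M$ so large that the points $z_J$ are distinct.

For $\sigma>0$, put $a_J=a+\sigma z_J$ and
$$e_j(u)=M\sigma^2\Bigl|\alpha_j\Bigl(\frac{u-a}{\sigma}\Bigr)\Bigr|,\qquad w_j=\ell+\frac{D_a-e_j}{\rho^2}.$$
The functions $e_j$ are convex and tend to 0 uniformly on $X$ as $\sigma\to0$. Fix $\sigma$ so small that all $a_J$ lie in $B$ and $e_j\le t\rho^2$ on $X$. Since $\ell\ge t$, assertion (a) follows.

Put $\Gamma=\sigma^2\Gamma_J$. At $\hat a_J$ we have $D_a=\Gamma$ and $e_j\le\Gamma$ for $j\in J$. So the minimum in (b) equals $\ell(\hat a_J)=2t-t\Gamma/4$ at this point.

Suppose that the minimum is at least this large at some $x\in X$. The inequality for $\ell$ gives $\|u-a\|^2\le D_a(x)\le\Gamma$. For $j\in J$, the inequality for $w_j$ gives
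$$\frac{e_j(u)}{\rho^2}\le\Bigl(\frac1{\rho^2}-\frac t4\Bigr)D_a(x)+\frac{t\Gamma}4\le\frac{\Gamma}{\rho^2}.$$
Thus $\Phi_J((u-a)/\sigma)\le\Gamma_J$, and $u=a_J$. Then $D_a(x)\le\Gamma=\|u-a\|^2$ forces $h=\|u\|^2$, so $x=\hat a_J$. □

We can now define the problem. Fix $0<p<1$, $H\ge1$ and $0<\eta<(1-p)/2$, and put $q=p/(1-\eta)$.

*Words.* Let $C\subset[0,1]$ be the Cantor set, with its natural measure scaled to total mass $q$. Choose $N$ with $(d-1)2^{1-N}\le\eta$. Let $\mathcal P_n$ be the standard partition of $C$ into $2^{N+n}$ cells of equal measure.

A *word* of length $|\omega|=n$ is a sequence $\omega=(J_0,\dots,J_{n-1})$ with $J_i\subset\mathcal P_i$ and $|J_i|\le d-1$. The empty word is denoted by $o$, and $\omega J$ is the word obtained by appending $J$. Let $C_\omega$ be the union of the cells occurring in $\omega$. By the choice of $N$, the set $C\setminus C_\omega$ has measure at least $q(1-\eta)=p$.

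*The set $Y$.* Assign to the words distinct points $y_\omega\in(2,3]$ whose only accumulation point is $y_\infty=2$. Let $Y$ consist of $C$, these points and $y_\infty$.

The measure $\mu$ agrees on $C$ with the measure just described. For $n\ge1$, the words of length $n$ share the mass $\eta2^{-n-1}$ equally. The remaining mass $1-q-\eta/2>0$ is placed at $y_o$. Thus $Y$ is compact and $\mu$ has full support.

*The function $S$.* Assign to the words pairwise disjoint open balls $B_\omega$ in the unit ball of $\mathbb R^{d-1}$. Choose them so that none contains the origin, and every neighbourhood of the origin contains all but finitely many.

Put $t_n=2^{-n-1}$. For $|\omega|=n$, apply Lemma 5 with $B=B_\omega$, $t=t_n$ and the indices $P\in\mathcal P_n$. This gives functions $\ell_\omega$ and $w_{\omega,P}$, and points $a_{\omega J}\in B_\omega$. Note that
$$2^{-|\omega|-1}\le\ell_\omega\le2^{-|\omega|}\quad\text{on }X.\tag{7}$$

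For each nonempty word $\psi=\omega J$, choose an open ball $B'_\psi\subset B_\omega$ with centre $a_\psi$ and radius $\rho_\psi$, so that these balls are pairwise disjoint. Put
$$\kappa_\psi=(H+1)\frac{D_{a_\psi}}{\rho_\psi^2}-H .$$
Then $\kappa_\psi\ge-H$, $\kappa_\psi(\hat a_\psi)=-H$, and $\kappa_\psi(x)\ge1$ whenever $u\notin B'_\psi$.

Define
$$S(\cdot,y_o)=\ell_o,\qquad S(\cdot,y_\infty)=0,\qquad S(\cdot,y_\psi)=\min\{\ell_\psi,\ \kappa_\psi-t_{|\psi|}\}\quad(\psi\ne o).$$
For $y\in C$, let $S(\cdot,y)$ be the infimum of the following functions:

- the constant 1;
- all $w_{\omega,P}$ with $y\in P$ and $y\notin C_\omega$;
- all $\kappa_\psi$ with $y\notin C_\psi$.

By (7), $S(x,y_\psi)=\ell_\psi(x)$ whenever $u\notin B'_\psi$. We start the scheme from $Y_0=\{y_o\}$.

**Lemma 6.** The problem satisfies (A). The function $S$ is bounded, continuous in $y$, and jointly continuous at every $(x,y)$ with $x\ne0$. The problem is $(1,p)$-thick. Moreover, for every $\xi>0$ it is $(\xi,p_\xi)$-thick with some $p_\xi>0$.

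*Proof.* Each $S(\cdot,y)$ is an infimum of continuous concave functions, and $-H-1\le S\le1$. Countably many functions are involved, and they are selected by Borel conditions on $y$. Since $X$ is compact, (A) holds.

Let $h_0>0$. The centres and radii of the balls tend to 0, and $D_a\to h$ uniformly as $a\to0$. So, on $\{h\ge h_0\}$, all but finitely many of the functions $w_{\omega,P}$ and $\kappa_\psi$ are at least 1. The cells are open and closed in $C$, and $\ell_\omega\to0$ uniformly as $y_\omega\to y_\infty$. Hence $S$ is continuous on $\{h\ge h_0\}\times Y$. At $x=0$ all the functions $w_{\omega,P}$ and $\kappa_\psi$ are at least 1, so $S(0,\cdot)$ is continuous too.

Fix $x$ and put $i(x)=\inf_yS(x,y)$. We have $i(x)\le S(x,y_\infty)=0$. All $\ell_\omega$ and $w_{\omega,P}$ are nonnegative, and $\kappa_\psi(x)<1$ for at most one $\psi$. There are therefore two cases.

1. $i(x)=0$. Then $S(x,y)\le i(x)+1$ for all $y$, and $S(x,y_\omega)\le i(x)+2^{-|\omega|}$ for all $\omega$.
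2. $i(x)=\kappa_\psi(x)-t_{|\psi|}=S(x,y_\psi)<0$ for some $\psi$. Then $S(x,y)\le i(x)+t_{|\psi|}$ on $C\setminus C_\psi$, a set of measure at least $p$.

This proves $(1,p)$-thickness. Given $\xi>0$, choose $n$ with $2^{-n}\le\xi$. In either case, the set $\{y:S(x,y)\le i(x)+\xi\}$ contains a set $C\setminus C_\psi$ or one of the finitely many atoms $y_\omega$ with $|\omega|\le n$. □

Call batch $k$ *good* if at most $d-1$ of its points lie in $C$, and all its other points are of the form $y_\omega$ with $|\omega|<k$.

**Lemma 7.** Run the scheme with $\varepsilon=H$ and exact subproblem solutions. If batches $1,\dots,k$ are good, then $T>k$ and $V_k\ge p$. The solutions $x_k$ and $y_k$ are unique.

*Proof.* We prove by induction that there is a word $\omega$ of length $k$ with the following properties:

- $y_\omega\in Y_k$;
- every other point of $Y_k\setminus C$ is of the form $y_{\omega'}$ with $|\omega'|<k$;
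- at most $d-1$ points of $Y_k$ lie in $C\setminus C_\omega$.

For $k=0$, take $\omega=o$.

Let $J$ be the set of cells of $\mathcal P_k$ that meet $Y_k\cap(C\setminus C_\omega)$, and put $\psi=\omega J$. Then $Y_k\cap C\subset C_\psi$. The master objective is at most
$$\min\{\ell_\omega,\ w_{\omega,P}\ (P\in J)\}.\tag{8}$$

We check that equality holds at $\hat a_\psi$, by examining the functions that occur in the master objective.

- The functions $w_{\omega,P}$ that occur are exactly those with $P\in J$.
- Every $w_{\omega',P}$ with $\omega'\ne\omega$ is at least 1 at $\hat a_\psi$, since $a_\psi\in B_\omega$.
- The function $\kappa_\psi$ does not occur, since $Y_k\cap C\subset C_\psi$ and $y_\psi\notin Y_k$. Every other $\kappa_{\psi'}$ is at least 1 at $\hat a_\psi$.
- For $y_{\omega'}\in Y_k$, (7) gives $S(\hat a_\psi,y_{\omega'})=\ell_{\omega'}(\hat a_\psi)\ge\ell_\omega(\hat a_\psi)$.

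Since $\ell_\omega\le1$, equality in (8) follows. By Lemma 5(b), the master problem has the unique solution $x_k=\hat a_\psi$, and $s'_k=\ell_\omega(\hat a_\psi)>0$.

At this point $S(x_k,y_\psi)=-H-t_{k+1}$. We also have $S(x_k,y)=-H$ on $C\setminus C_\psi$, and $S(x_k,y)\ge0$ for all remaining $y$. So $y_k=y_\psi$ is the unique minimizer, test (2) fails, and $V_k\ge p$.

If batch $k+1$ is good, the three properties hold for $Y_{k+1}$ with the word $\psi$. □

**Theorem 2.** Let $d\ge2$, $0<p<1$, $0<\xi\le\varepsilon$ and $0<\eta<(1-p)/2$. There is a $(\xi,p)$-thick problem satisfying (A) with the following properties. The sets $X\subset\mathbb R^d$ and $Y\subset\mathbb R$ are compact, and $\mu$ has full support. The function $S$ is bounded, continuous in $y$, and jointly continuous except at one value of $x$. The problem is thick at every positive tolerance. For the scheme with tolerance $\varepsilon$ and exact subproblem solutions:

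(a) if $b<d$, then
$$\mathsf P\{T=\infty\ \text{and}\ V_k\ge p\ \text{for all }k\}\ge1-b\eta;$$

(b) if $b\ge d$, then
$$\mathsf E\,T\ge\frac1{\beta_d\bigl(p/(1-\eta)\bigr)+b\eta}.$$

*Proof.* Take the problem above with $H=\varepsilon/\xi$, and multiply $S$ by $\xi$. Lemma 6 gives the stated regularity and thickness.

The points $y_\omega$ with $|\omega|\ge k\ge1$ have total mass $\eta2^{-k}$, and $y_\infty$ has mass 0. So batch $k$ fails to be good with probability at most
$$\beta_d(q)+b\eta2^{-k}.$$
If $b<d$, then $\beta_d(q)=0$, and (a) follows from Lemma 7 by summing over $k$.

In general, Lemma 7 and the independence of the batches give
$$\mathsf P\{T>k\}\ge\bigl(1-\min\{1,\ \beta_d(q)+b\eta\}\bigr)^k,\qquad k\ge0.\tag{9}$$
Summing (9) proves (b). □

Let $T^*(d,b,p)$ be the supremum of $\mathsf E\,T$ over all problems satisfying (A) and (B) and all admissible choices of the points $y_k$. By scaling, it does not depend on $\varepsilon$.

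**Corollary.** Let $d\ge2$ and $0<p<1$. If $b<d$, then $T^*(d,b,p)=\infty$. If $b\ge d$, then
$$\frac1{\beta_d(p)}\le T^*(d,b,p)\le\frac1{\beta_d(p)}+\frac1{\beta_1(p)}\le\frac2{\beta_d(p)}.$$
The same statements hold if the supremum is restricted to problems with $X$ and $Y$ compact, $S$ continuous and $\mu$ of full support.

*Proof.* The upper bound is Theorem 1. It suffices to prove the lower bounds for the restricted class.

In the construction, keep only the points $y_\omega$ and the functions $\kappa_\omega$ with $|\omega|\le n$, and the functions $w_{\omega,P}$ with $|\omega|<n$. Delete $y_\infty$, and move the discarded mass to $y_o$. Only finitely many functions remain, so $S$ is continuous on the compact set $X\times Y$.

The proof of $(1,p)$-thickness still applies, with $i(x)\ge0$ in the first case. Lemma 7 and (9) hold for $k<n$. Sum (9) over $k<n$, let $n\to\infty$, and then let $\eta\to0$. □

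**Remark 3.** The restricted class satisfies all the hypotheses that [1] places on the problem. For fixed $b\ge d\ge2$, the Corollary gives
$$T^*(d,b,p)\sim\binom bd^{-1}p^{-d}\qquad(p\to0).$$
For $d\le b\le d/(2p)$, Chernoff's inequality gives $T^*\ge(2/\sqrt e)^d$. So the scheme can need exponentially many iterations even when each batch is nearly half the size of the total budget in Remark 2.

**Remark 4.** Lemma 7 also covers empty batches. The deterministic exchange method therefore never stops on the problem of Theorem 2, while the scheme with $b\ge d$ stops with probability 1. Unlike the theorem of [1], Theorem 1 really depends on the random points.

**Remark 5.** It can also happen that both ingredients succeed separately and their combination fails. Omit from the construction the single function $\kappa_\psi$ with $\psi=(\emptyset,\emptyset)$, and put $S(\cdot,y_\psi)=\ell_\psi$. Lemma 6 is unaffected.

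The deterministic method now stops at iteration 1, where $s'_1\le\frac12$ and $s''_1=0$ before scaling. Pure sampling stops after at most $(d+1)/p$ draws on average. The semistochastic scheme avoids the word $\psi$ whenever its first batch meets $C$. For $b<d$ it therefore runs forever with probability at least $p-b\eta$, which can be arbitrarily close to 1.

**Remark 6.** Theorem 1 fails, for every $b$, if master problems may be solved approximately. In the problem of Theorem 2, given any finite set $Y_k$, choose a long word $\psi$ with $Y_k\cap C\subset C_\psi$ and $y_\psi\notin Y_k$. The master objective is nonnegative at $\hat a_\psi$ and at most $\xi$ everywhere, so $\hat a_\psi$ is $\xi$-optimal. But $S(\hat a_\psi,y_\psi)<-\varepsilon$, so the stopping test fails. Here $\xi/\varepsilon$ can be arbitrarily small.

**Remark 7.** For compact $X$, the exceptional value of $x$ in Theorem 2(a) cannot be removed. Suppose that (A) holds, $X$ is compact, every $S(\cdot,y)$ is continuous, and the problem is $(\xi,p)$-thick with $\xi<\varepsilon$. Then $T<\infty$ almost surely for every $b\ge1$.

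To see this, consider the sets $\{y:\sup_{x\in U}S(x,y)<c\}$, where $U$ runs through a countable base of $X$ and $c$ is rational. Almost surely, every such set of positive measure eventually receives a sample point.

On an infinite run, $s'_k$ decreases to a finite limit $s\ge s^*$, and $s''_k<s'_k-\varepsilon$. Let $\bar x$ be a cluster point of $(x_k)$. Then $S(\bar x,v)\ge s$ for every sample point $v$. On the other hand, thickness and Fatou's lemma give
$$\mu\{y:S(\bar x,y)\le s-\varepsilon+\xi\}\ge p.$$
By continuity, this set is covered by the sets above with $\bar x\in U$ and $c<s$. One of them has positive measure and hence contains a sample point, a contradiction.

**Remark 8.** The Lipschitz constants in $x$ of the truncated examples are not bounded uniformly. We claim no lower bound for classes with a prescribed Lipschitz constant, or for functions $S$ that are affine in $x$.
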